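# What Projected Support Vectors Compute: Vanishing Features in One-Pass Kernel Learning

Claude

*Autonomous unpublished manuscript*

When features vanish, the OLEF-KL algorithm of Zhou, Yin and Wang [1] deletes those coordinates from its support vectors and multiplies the model by a Jaccard coefficient. This paper determines which classifier that step produces. For the Gaussian kernel, under the assumptions of Section S2-A, it is the integral of the optimal score over a ball in the vanished coordinates. The ball grows far beyond the data, and its radius does not depend on their distribution.

Consequently, losing $k$ irrelevant features multiplies the classifier by a universal diverging factor, and losing one barely relevant feature can reverse its predictions. We also find the sharp worst-case inflation and show that one vanished feature can cause linear regret.

## CONTENTS

- S1 Symbols and Description
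- S2 Theoretical Proofs under Stationary Streams
  - S2-A Settings
  - S2-B Auxiliary Lemmas
  - S2-C The Projected Classifier
  - S2-D Inflation, Regret and Sign Reversal
- S3 Theoretical Proofs under Arbitrary Streams
- S4 Comparison with Earlier Work
- References

## S1. SYMBOLS AND DESCRIPTION

| Symbols | Description | Symbols | Description |
|---|---|---|---|
| $x\in\mathbb R^d$ | Surviving features, $d\ge1$. | $z\in\mathbb R^k$ | Vanishing features, $k\ge1$. |
| $w=(x,z)$, $y=\pm1$ | Sample and label. | $D$ | $d+k$. |
| $T$ | Number of rounds. | $n$ | Last round in which $z$ is observed. |
| $K_w$ | Gaussian kernel centred at $w$. | $\sigma$ | Bandwidth. |
| $\mathcal H,\mathcal H_x,\mathcal H_z$ | Kernel Hilbert spaces in $w,x,z$. | $\Vert\cdot\Vert$ | Their norms. |
| $\eta_t$ | Learning rate. | $\tau_t,\ \tau$ | $\sum_{s\le t}\eta_s$ and $\tau_n$. |
| $\Pi$ | Projection of support vectors. | $J$ | Jaccard coefficient $d/D$. |
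| $\nu$ | $\log\tau/\log\log\tau$. | $r$ | $\sqrt{\sigma\nu/2}$. |
| $M$ | $(\nu/2)^{k/2}/\Gamma(1+k/2)$. | $c,C$ | Positive constants, which may change. |

## S2. THEORETICAL PROOFS UNDER STATIONARY STREAMS

This section proves two propositions. Proposition 1 identifies the projected classifier, and Proposition 2 derives the consequences.

### A. Settings

Let $K_w(w')=e^{-|w-w'|^2/\sigma}$, and let $\ell$ be a convex 1-Lipschitz loss. We consider OLEF-KL without decay ($\rho=1$ in [1]) and with one evolution. Starting from $f_1=0$, it updates

$$f_{t+1}=f_t+\alpha_tK_{w_t},\qquad \alpha_t=-\eta_ty_t\ell'(y_tf_t(w_t)).$$

Write $f=\sum_{t\le n}\alpha_tK_{w_t}$ for the model after round $n$. Then $z$ vanishes. Reading the dimension adjustment in [1, Eq. (S8)] as coordinate projection, the learner continues in $\mathcal H_x$ from $J\,\Pi f$, where

$$\Pi f=\sum_{t\le n}\alpha_tK_{x_t}=(\pi\sigma)^{-k/2}\int_{\mathbb R^k}f(\cdot,z)\,dz. \tag{S1}$$

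The integral also defines $\Pi$ on the other functions used below. Everything remains true if $J$ is any fixed number in $(0,1]$.

In either period, convexity gives the usual inequality [2] for each $u$ in the current Hilbert space:

$$\|f_{t+1}-u\|^2\le\|f_t-u\|^2-2\eta_t\big[\ell(y_tf_t(w_t))-\ell(y_tu(w_t))\big]+\eta_t^2. \tag{S2}$$

Section S2 makes four assumptions.

- **(A1)** The pairs $(w_t,y_t)$ are i.i.d. The law $\mu$ of $w$ has bounded support and is not singular with respect to Lebesgue measure. The features may be dependent.
- **(A2)** $\ell\in C^3$, with $0<\ell''\le1$ and $|\ell'''|\le1$. The logistic loss qualifies.
- **(A3)** The conditional risk $\varphi_w(s)=\mathbb E[\ell(ys)\mid w]$ is minimized at $g(w)=\sum_{|\beta|\le q}g_\beta(x)z^\beta$, where $g_\beta\in\mathcal H_x$. Irrelevant features correspond to $q=0$.
- **(A4)** The rates are deterministic, with $0<\eta_t\le t^{-1/2}$. This covers $\eta_t=1/\sqrt t$ and $\eta_t=1/\sqrt T$.

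Limits are taken as $\tau\to\infty$, with the distribution, loss, bandwidth and dimensions fixed. Rescaling the features lets us set $\sigma=2$ in all proofs, so that $r^2=\nu$. Fix a cube $\Omega$ containing $[-1,1]^D$ and the support of $\mu$. We write $\|\cdot\|_\infty$ for the supremum on $\Omega$ and $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

### B. Auxiliary Lemmas

The functions $e_\gamma(w)=w^\gamma e^{-|w|^2/2}/\sqrt{\gamma!}$ form an orthonormal basis of $\mathcal H$ [3], and likewise for $\mathcal H_x$ and $\mathcal H_z$. The Taylor series of $e^{|w|^2/2}g$ expands $g$ pointwise in this basis, although $g$ need not belong to $\mathcal H$.

Let $P_j$ keep the terms of total degree at most $j$, and let $Z_j$ keep those of $z$-degree at most $j$. Put $h_j=Z_j1\in\mathcal H_z$.

**Lemma 1:** For fixed $a>0$ and any expansion $v=\sum c_\gamma e_\gamma$,

$$\|v-P_{a\nu}v\|_\infty\le\tau^{-a/2+o(1)}\sup_i2^{-i}\|P_iv\|. \tag{S3}$$

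For $v\in\mathcal H$, put $[v]=\|v\|_2+\tau^{-1/2}\|v\|$. For fixed $0<a\le1$,

$$\|v\|_\infty\le\tau^{o(1)}[v],\qquad \|P_{a\nu}v\|\le\tau^{a/2+o(1)}[v]. \tag{S4}$$

The $o(1)$ terms do not depend on $v$.

*Proof 1 (Proof of Lemma 1):* We use $C^\nu=\tau^{o(1)}$ and $\lfloor a\nu\rfloor!=\tau^{a+o(1)}$. On $\Omega$,

$$\sum_{|\gamma|=i}e_\gamma(w)^2=e^{-|w|^2}\frac{|w|^{2i}}{i!}\le\frac{C^i}{i!}.$$

Applying Cauchy–Schwarz in each degree and summing over $i>a\nu$ gives (S3).

For (S4) we use the Remez inequality of Brudnyi and Ganzburg [4]. If $E'\subset\Omega$ has positive volume and $p$ is a polynomial of degree at most $j$, then

$$\|p\|_\infty\le(4D|\Omega|/|E'|)^j\sup_{E'}|p|.$$

By (A1), $\mu$ dominates a multiple of Lebesgue measure on some set $E$ of positive volume. Chebyshev's inequality gives $E'\subset E$ with $|E'|\ge|E|/2$ on which $|v|\le C\|v\|_2$.

Write $P_\nu v=e^{-|w|^2/2}p$, where $p=\sum p_\gamma w^\gamma$. By (S3), $|p|\le\tau^{o(1)}[v]$ on $E'$, and the Remez inequality extends this bound to $\Omega$. Another use of (S3) gives the first part of (S4).

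Now expand $p$ in products of Chebyshev polynomials on $[-1,1]^D$. There are at most $(\nu+1)^D$ products. Each has total degree at most $\nu$ and coefficient at most $2^D\|p\|_\infty$ in absolute value. The monomial coefficients of each product have absolute sum at most $3^\nu$. Hence $\sum|p_\gamma|\le\tau^{o(1)}[v]$, and

$$\|P_{a\nu}v\|^2=\sum_{|\gamma|\le a\nu}\gamma!\,p_\gamma^2\le\tau^{a+o(1)}[v]^2.\qquad\blacksquare$$

**Lemma 2:** For a finite sum $F=\sum\alpha_tK_{w_t}$,

$$\|\Pi F-\Pi Z_jF\|\le\max_t|1-h_j(z_t)|\sum_t|\alpha_t|. \tag{S5}$$

The operator $\Pi Z_j:\mathcal H\to\mathcal H_x$ has norm at most $\|h_j\|$. As $j\to\infty$,

$$\|h_j\|^2\sim\frac{(j/2)^{k/2}}{\Gamma(1+k/2)},\qquad \Pi Z_jg=(2\pi)^{-k/2}\int_{|z|^2\le j}g(\cdot,z)\,dz+o\big(j^{(k+q)/2}\big). \tag{S6}$$

The part of $g$ of $z$-degree $i$ has squared norm at most $C(1+i)^{k/2+q-1}$. The same bound holds for each $z^\beta$ with $|\beta|\le q$.

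*Proof 2 (Proof of Lemma 2):* Let $G$ be standard normal in $\mathbb R^k$, and put $b_\gamma=\Pi e_\gamma=\mathbb E G^\gamma/\sqrt{\gamma!}$. The identity $e^{|z|^2/2}=\mathbb Ee^{\langle z,G\rangle}$ shows that $1=\sum b_\gamma e_\gamma(z)$.

If $F=\sum F_\gamma(x)e_\gamma(z)\in\mathcal H$, then $\Pi Z_jF=\sum_{|\gamma|\le j}b_\gamma F_\gamma$. Cauchy–Schwarz gives the operator bound. The same formula gives $\Pi h_j=\|h_j\|^2$ and $\Pi Z_jK_{(x,z)}=h_j(z)K_x$, which proves (S5).

Let $m=\lfloor(j-|\beta|)/2\rfloor\ge0$, and let $S$ have the Gamma distribution with shape $m+1$ and scale 1. Then

$$Z_jz^\beta=z^\beta e^{-|z|^2/2}\sum_{i\le m}\frac{(|z|^2/2)^i}{i!}=z^\beta\,\mathbb P(|z|^2\le2S).$$

By Fubini's theorem and homogeneity,

$$\Pi Z_jz^\beta=(2\pi)^{-k/2}\,\mathbb E(2S)^{(k+|\beta|)/2}\int_{|z|\le1}z^\beta\,dz.$$

Since $\mathbb ES^s=\Gamma(m+1+s)/m!\sim m^s$, this proves (S6).

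Taking $\beta=0$ gives $\|h_{2m}\|^2=\binom{m+k/2}{m}$. The part of $1$ of degree $2m$ therefore has squared norm $\binom{m+k/2-1}{m}\le C(1+m)^{k/2-1}$, and the odd parts vanish. Multiplication by one coordinate maps degree $i-1$ to degree $i$ with norm at most $\sqrt i$. The last assertions follow. ∎

### C. The Projected Classifier

**Proposition 1:** Under (A1)–(A4), the model just before the evolution satisfies

$$\mathbb E\|f-g\|_\infty\to0,\qquad \mathbb E\|f-Z_\nu g\|=o\big(\nu^{k/4+q/2}\big). \tag{S7}$$

Its projection satisfies

$$\boxed{\ \mathbb E\,\Big\|\,\Pi f-(\pi\sigma)^{-k/2}\int_{|z|\le r}g(\cdot,z)\,dz\,\Big\|=o\big(r^{k+q}\big),\qquad r^2=\frac{\sigma\log\tau}{2\log\log\tau}.\ } \tag{S8}$$

*Proof 3 (Proof of Proposition 1):* We compare the learner with a deterministic linear recursion, and then show that this recursion truncates $g$ near degree $\nu$.

**Step 1: Risk bounds.** Put $u=P_{3\nu}g$. Lemmas 1 and 2 give

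$$\|u\|^2\le C\nu^{k/2+q},\qquad \varepsilon:=\|u-g\|_\infty\le\tau^{-3/2+o(1)}.$$

Let $\omega(w)=\varphi_w''(g(w))$ and $\chi(s)=\min(|s|,s^2)$. By (A2), $0<\varphi_w''\le1$ everywhere, and $\varphi_w''(s)\ge c$ for $|s|\le\|g\|_\infty+1$. Thus $c\le\omega\le1$. Taylor's theorem and convexity give

$$\varphi_w(g(w)+s)-\varphi_w(g(w))\ge c\,\chi(s),\qquad |\varphi_w'(g(w)+s)-\omega(w)s|\le\chi(s). \tag{S9}$$

Write $\mathcal R(v)=\mathbb E\,\ell(yv(w))$ and $\Delta_t=\mathbb E\mathcal R(f_t)-\mathcal R(g)\ge0$. Summing (S2) yields

$$\mathbb E\|f-u\|^2+2\sum_{t\le n}\eta_t\Delta_t\le\|u\|^2+2\tau\varepsilon+\sum_{t\le n}\eta_t^2. \tag{S10}$$

Since $\tau_t\le2\sqrt t$, we have $\eta_t\le3/(1+\tau_t)$. Hence $\sum\eta_t^2\le3\log(1+\tau)$, and the right side of (S10) is at most $\tau^{o(1)}$.

The gradient of $\mathcal R$ on $\mathcal H$ is 1-Lipschitz, so we also have

$$\Delta_{t+1}\le\Delta_t+\eta_t^2/2. \tag{S11}$$

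**Step 2: Linearization.** Define $Av=\int\omega(w)v(w)K_w\,d\mu(w)$. This operator is self-adjoint, with $0\le A\le I$ and $c\|v\|_2^2\le\langle v,Av\rangle\le\|v\|_2^2$.

Put $U_t=\prod_{s=t+1}^n(I-\eta_sA)$ and $U=U_0$. Then $0\le U_t\le e^{-(\tau-\tau_t)A}$. The spectral theorem gives

$$\|U_tv\|_2\le C(\tau-\tau_t)^{-1/2}\|v\|\qquad(0\le t<n). \tag{S12}$$

The update can be written as

$$f_{t+1}-u=(I-\eta_tA)(f_t-u)-\eta_t\int\zeta_t(w)K_w\,d\mu(w)-\eta_t\xi_t.$$

Here $\xi_t$ is the stochastic gradient minus its conditional mean, and

$$\zeta_t(w)=\varphi_w'(f_t(w))-\omega(w)\big(f_t(w)-u(w)\big).$$

By (S9), $\mathbb E\int|\zeta_t|\,d\mu\le C\Delta_t+\varepsilon$.

Let $\kappa_t=\sup_{w\in\Omega}\|U_tK_w\|\le1$. The operators $U_t$ are deterministic, so the martingale differences $U_t\xi_t$ are orthogonal, with second moments at most $\kappa_t^2$. Unrolling the recursion gives

$$\mathbb E\|f-(I-U)u\|\le\sum_{t\le n}\eta_t\kappa_t(C\Delta_t+\varepsilon)+\Big(\sum_{t\le n}\eta_t^2\kappa_t^2\Big)^{1/2}. \tag{S13}$$

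We split the rounds into two groups.

*Case 1: $\tau-\tau_t\ge\tau^{1/4}$.* By the reproducing property, (S4) and (S12),

$$\kappa_t=\sup_{\|v\|\le1}\|U_tv\|_\infty\le\tau^{-1/8+o(1)}.$$

By Step 1, these rounds contribute at most $\tau^{-1/8+o(1)}$ to (S13).

*Case 2: $\tau-\tau_t<\tau^{1/4}$.* Consider the earlier rounds $s$ with $\tau^{1/4}\le\tau-\tau_s<\tau^{1/2}$. Their rates sum to at least $\tau^{1/2}/2$ for large $\tau$. By (S10), one of them has $\Delta_s\le\tau^{-1/2+o(1)}$.

From that round on, $\eta_t\le C/\tau$, so $\sum_{t=s}^n\eta_t^2\le C\tau^{-1/2}$. By (S11), $\Delta_t\le\tau^{-1/2+o(1)}$ throughout Case 2. The rates in Case 2 sum to at most $\tau^{1/4}+1$, so these rounds contribute at most $\tau^{-1/4+o(1)}$.

Together, the two cases give

$$\mathbb E\|f-(I-U)u\|\to0. \tag{S14}$$

By (S4) and (S12), $\|Uu\|_\infty\le\tau^{-1/2+o(1)}$. This proves the first part of (S7).

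**Step 3: The cutoff.** Fix $0<\delta<1/4$, and put $P_\pm=P_{(1\pm\delta)\nu}$. By self-adjointness, (S4) and (S12),

$$\|UP_-\|=\|P_-U\|\le\tau^{-\delta/2+o(1)}.$$

Also $(I-U)^2\le I-U\le\tau A$. Hence (S3) gives

$$\|(I-U)(u-P_+u)\|\le\sqrt\tau\,\|u-P_+u\|_\infty\le\tau^{-\delta/2+o(1)}.$$

Thus $(I-U)u=P_-g+(I-U)(P_+g-P_-g)+o(1)$ in $\mathcal H$. With (S14), this yields

$$\mathbb E\|f-Z_\nu g\|\le\|P_-g-Z_\nu g\|+\|P_+g-P_-g\|+o(1).$$

The three truncations on the right can disagree only on two kinds of terms of $g$.

- Terms with $z$-degree between $(1-2\delta)\nu$ and $(1+\delta)\nu$. By Lemma 2, their squared norm is eventually at most $C\delta\nu^{k/2+q}$, with $C$ independent of $\delta$.
- Terms with $z$-degree at most $\nu$ and $x$-degree above $\delta\nu$. Their norm is at most $\sum_\beta\|g_\beta-P_{\delta\nu}g_\beta\|\,\|Z_\nu z^\beta\|=o(\nu^{k/4+q/2})$.

Letting $\tau\to\infty$ and then $\delta\to0$ proves the second part of (S7).

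**Step 4: Projection.** Since $\sum|\alpha_t|\le\tau$, (S3) and (S5) give

$$\|\Pi f-\Pi Z_{3\nu}f\|\le\tau^{-1/2+o(1)}. \tag{S15}$$

By Lemma 2 and (S7),

$$\mathbb E\|\Pi Z_{3\nu}f-\Pi Z_\nu g\|\le\|h_{3\nu}\|\,\mathbb E\|f-Z_\nu g\|=o\big(\nu^{(k+q)/2}\big).$$

Now (S6) gives (S8). ∎

**Remark 1:** One might expect the projection to average the score over the observed values of $z$. Those values do not appear in the leading term of (S8). The integral is dominated by the continuation of $g$ to a region that contains no data.

**Remark 2:** Non-singularity cannot simply be dropped from (A1): if $z$ is constant, then $\|\Pi f\|=\|f\|$. The law (S8) is asymptotic, and $\nu$ grows slowly. It makes no numerical prediction about the experiments of [1], which also use $\eta=1$ and $\rho=0.999$.

### D. Inflation, Regret and Sign Reversal

**Proposition 2:** Assume (A1)–(A4).

1. Suppose that $q=0$ and $g=g(x)\ne0$. Then, in probability in $\mathcal H_x$,
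$$\frac{\Pi f}{M}\to g,\qquad \frac{\|f\|^2}{\|\Pi f\|^2}\,\Pi f\to g.$$
2. Suppose in addition that $\eta_t=T^{-1/2}$ and $n\le T/2$. Then the expected regret against $g$ over rounds $n+1,\dots,T$ is $\Theta(M^2\sqrt T)$.
3. Let the loss be logistic and let $g=g_0(x)(1-\epsilon|z|^2)$, where $\epsilon>0$ and $\epsilon|z|^2<1$ on the support. The Bayes error $e^*$ is the same with or without $z$. The error probability of $f$ tends to $e^*$, while that of $J\,\Pi f$ tends to $1-e^*$.

*Proof 4 (Proof of Proposition 2):*

**Part 1.** The normalized integral in (S8) equals $Mg$. Also $Z_\nu g=g(x)h_\nu(z)$, so (S6) and (S7) give $\|f\|^2/M\to\|g\|^2$ in probability. Both limits follow.

**Part 2.** Here $\sum\eta_t^2\le1$, so (S10) gives $\mathbb E\|f\|^2\le CM$. By (S15) and Lemma 2, $\mathbb E\|\Pi f\|^2\le CM^2$. Summing (S2) over the second period bounds the expected regret by

$$\tfrac12\sqrt T\,\big(\mathbb E\|J\,\Pi f-g\|^2+1\big)=O(M^2\sqrt T).$$

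For the lower bound, the zero set of the nonzero analytic function $g$ has volume zero. By (A1), some $b>0$ has $\mu(|g|\ge b)>0$. Put $\delta=Jb/4$. With probability tending to one, $\|J\,\Pi f-JMg\|\le\delta M$.

On that event, $\|f_t-JMg\|\le2\delta M$ for the next $\lfloor\delta M\sqrt T\rfloor$ rounds. These rounds exist because $M\sqrt T=o(n)$. During them, wherever $|g|\ge b$,

$$|f_t-g|\ge(JM-1)b-2\delta M\ge\delta M$$

for large $\tau$. By (S9), each such round has excess risk at least $cM$. Every other round has nonnegative excess risk.

**Part 3.** For the logistic loss, $g$ is the log-odds. Thus $\operatorname{sign}g_0(x)$ is a Bayes classifier in both periods, and (S7) gives the claim for $f$.

With $q=2$, (S8) gives $r^{-k-2}\,\Pi f\to-c\,\epsilon g_0$ in probability, for some $c>0$. Wherever $g_0(x)\ne0$, the projected classifier therefore contradicts the Bayes classifier with probability tending to one. Wherever $g_0(x)=0$, the label is a fair coin. Dominated convergence gives the limit $1-e^*$. ∎

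**Remark 3:** For irrelevant features, a deterministic discount recovers $g$ exactly when it is asymptotic to $1/M$. No function of the two feature sets alone has this property. With $\eta_t=1/\sqrt t$,

$$M\sim\frac1{\Gamma(1+k/2)}\Big(\frac{\log n}{4\log\log n}\Big)^{k/2}.$$

For $n=\lfloor T^a\rfloor$ with $1/2<a<1$, Part 2 gives regret $\Theta\big(\sqrt T(\log T/\log\log T)^k\big)$. Discarding the model at the evolution gives $O(\sqrt T)$ over the same rounds, by (S2).

**Remark 4:** No positive discount repairs Part 3, but ordinary imputation does. Fix $z_0$ in the support of $z$, and multiply $\alpha_t$ by $K_{z_t}(z_0)$ in place of $J$. The new model is $f(\cdot,z_0)$, which converges uniformly on the data to $g(\cdot,z_0)$ by (S7). This limit equals $g$ in Part 1 and has the Bayes sign in Part 3.

## S3. THEORETICAL PROOFS UNDER ARBITRARY STREAMS

We now drop (A1)–(A4). Fix a compact set $\mathcal Z\subset\mathbb R^k$ of positive volume. Let $\Lambda(B)$ be the supremum of $\|\Pi F\|$ over finite sums $F=\sum\alpha_tK_{w_t}$ with

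$$z_t\in\mathcal Z,\qquad \|F\|\le1,\qquad \sum|\alpha_t|\le B.$$

**Proposition 3:** For every $d$, $\sigma$ and $\mathcal Z$, as $B\to\infty$,

$$\Lambda(B)^2\sim\frac1{\Gamma(1+k/2)}\Big(\frac{\log B}{\log\log B}\Big)^{k/2}. \tag{S16}$$

*Proof 5 (Proof of Proposition 3):* Set $\tau=B^2$, so that the right side is asymptotic to $M$. We apply Lemma 1 in dimension $k$, with $\mu$ uniform on $\mathcal Z$. Fix $0<\delta<1$.

**Upper bound.** For $j=(1+\delta)\nu$, Lemma 2 and (S3) give

$$\Lambda(B)\le\|h_j\|+B\|1-h_j\|_\infty=\big((1+\delta)^{k/4}+o(1)\big)\sqrt M.$$

**Lower bound.** Define a seminorm on $C(\mathcal Z)$ by

$$\psi(v)=\inf_{h\in\mathcal H_z}\Big(\|h\|+B\sup_{\mathcal Z}|v-h|\Big).$$

The preceding estimate shows that $\psi(1)\le C\sqrt M$. Choose $h$ within 1 of this infimum for $v=1$. Then $[h-h_{3\nu}]\le\tau^{-1/2+o(1)}$, and (S4) gives

$$\|P_{(1-\delta)\nu}h-h_{(1-\delta)\nu}\|\to0.$$

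Therefore

$$\psi(1)+1\ge\|h\|\ge\big((1-\delta)^{k/4}-o(1)\big)\sqrt M.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $\mathcal Z$ with $\lambda(\mathcal Z)=\psi(1)$ and $|\int v\,d\lambda|\le\psi(v)$ for all $v$. Its total variation is at most $B$, and $\|\int K_z\,d\lambda(z)\|\le1$.

Move the mass in each cell of a fine partition of $\mathcal Z$ to one point of that cell. This preserves the total mass, does not increase the total variation, and changes $\int K_z\,d\lambda$ arbitrarily little. Taking all $x_t=0$ and normalizing shows that $\Lambda(B)\ge\psi(1)$. Now let $\delta\to0$ in both bounds. ∎

**Proposition 4:** Use the hinge loss, $\eta_t=\eta=T^{-1/2}$ and $n\le T/2$. Allow all streams with $|x_t|\le a$ and $z_t\in\mathcal Z$, where $a>0$ is fixed. Let $\mathrm{Reg}$ be the worst-case regret against one comparator of norm at most $H$ per period. As $\tau=n/\sqrt T\to\infty$,

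$$c\,n\le\mathrm{Reg}\le\tfrac12(3H^2+1)\sqrt T+(3+o(1))\,nM. \tag{S17}$$

The lower bound holds against the zero comparator.

*Proof 6 (Proof of Proposition 4):*

**Upper bound.** An update requires $y_tf_t(w_t)\le1$, so it increases the squared norm by at most $2\eta+\eta^2$. Hence $\|f\|^2\le3\tau$, while $\sum|\alpha_t|\le\tau$. Proposition 3 gives

$$\|\Pi f\|^2\le3\tau\Lambda(\sqrt\tau)^2=(3+o(1))\tau M.$$

Summing (S2) over each period bounds the regret by

$$\frac{H^2}{2\eta}+\frac{\|\Pi f\|^2+H^2}{\eta}+\frac{\eta T}2,$$

which gives the right side of (S17).

**Lower bound.** Fix a unit vector $\mathbf e\in\mathbb R^d$. Put $x^*=a\mathbf e$, $\phi_s=K_{s\mathbf e}-K_{-s\mathbf e}$ and $\theta=1-e^{-2s^2}$. Then

$$\phi_s(\pm s\mathbf e)=\pm\theta,\qquad \|\phi_s\|^2=2\theta,\qquad \phi_s(x^*)=2e^{-(a^2+s^2)/2}\sinh(as).$$

Thus $\phi_s(x^*)\ge c_0\|\phi_s\|$ for all small $s>0$, where $c_0=ae^{-a^2/2}/2$.

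The proof of Proposition 3 supplies kernel sums on $\mathcal Z$ whose total coefficient is an arbitrarily large multiple of their norm. Approximate the coefficients by rationals and clear denominators. This gives fixed points $z_1,\dots,z_p$, possibly repeated, and signs $\epsilon_i$ such that

$$h=\sum_i\epsilon_iK_{z_i}\qquad\text{satisfies}\qquad c_0J\sum_i\epsilon_i\ge2\|h\|>0.$$

A *block* consists of the $2p$ examples $((s\mathbf e,z_i),\epsilon_i)$ and $((-s\mathbf e,z_i),-\epsilon_i)$. Present $b=\lfloor n/(2p)\rfloor$ blocks, choosing $s$ so that $\eta b\theta\|h\|=1/2$. Since $\eta b\to\infty$, we have $s\to0$.

By induction, every prediction in these rounds has absolute value at most $\eta b\theta\|h\|+2p\eta<1$. Every round therefore causes an update, and the final model is

$$F=\eta b\,\phi_s(x)h(z),\qquad \|F\|^2=\eta b\|h\|.$$

In these rounds, $\|f_{t+1}\|^2=\|f_t\|^2+2\eta y_tf_t(w_t)+\eta^2$. Their regret against zero is thus

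$$-\sum_ty_tf_t(w_t)\ge-\frac{\|F\|^2}{2\eta}.$$

In every remaining round, present a sample with $x=x^*$ and a label for which $y_tf_t(w_t)\le0$. Such a round has regret $|f_t(w_t)|\ge0$. Fewer than $2p$ of them precede the evolution, so the first prediction after it is at least

$$J\eta b\,\phi_s(x^*)\sum_i\epsilon_i-2p\eta\ge2\|F\|-2p\eta\ge\sqrt3\,\|F\|=:V.$$

Each update changes the prediction by at most $\eta$. The next $\lfloor V/\eta\rfloor+1=o(n)$ rounds therefore have regret at least $V^2/(2\eta)$. The total regret is at least

$$\frac{V^2-\|F\|^2}{2\eta}=b\|h\|\ge cn.\qquad\blacksquare$$

**Remark 5:** Taking $k=1$ and $n=\lfloor T/2\rfloor$ gives linear regret from one vanished feature. The factor $M$ between the two sides of (S17) remains open. Repeated evolutions and regret under decay are not treated here.

## S4. COMPARISON WITH EARLIER WORK

The closest results, and the sources of the tools used above, are as follows.

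- **OLEF-KL** [1]: Its regret bound charges $O(n+\eta n^2)$ for one evolution at time $n$, and treats $n$ as negligible compared with $T$. For the hinge loss, Proposition 4 replaces the quadratic term by $O(nM)$ and shows that the linear term is necessary.
- **OPID** [5], **FESL** [6] and the **KOM discrepancy** [7]: These approaches learn how to transfer information between feature spaces. They do not use the operator $\Pi$, and their guarantees do not describe it.
- **Feature elimination** [8]: Deleting a coordinate while freezing the kernel coefficients appears there as a feature-ranking heuristic.
- **Non-inclusion theorems** [3], [9], [10]: Nonzero constants and polynomials lie outside the Gaussian Hilbert space, which implies by duality that $\Lambda$ is unbounded. Dette and Zhigljavsky [10] quantify the exclusion of constants in one dimension for noiseless observations. Propositions 1–3 give leading constants in every dimension, both for a noisy nonlinear online learner and in the worst case.
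- **Extrapolation by analytic models** [11]–[13]: Batenkov, Demanet and Mhaskar study how far entire functions can be stably extrapolated. Karvonen and Oates show that Gaussian-kernel models draw global conclusions from local data. Qaqish, Banerjee and Li recover Taylor coefficients to obtain the orders, in powers of $\log n/\log\log n$, of covariance-parameter estimation errors. That scale is therefore known. To our knowledge, the approximation (S7) in Hilbert norm and the projection law (S8) are new.
- **Proof tools**: Inequality (S2) is from [2], and the Remez inequality is from [4]. Linearizing stochastic gradient descent at the optimum is classical [14]. Here the optimum lies outside the Hilbert space, and Lemma 1 takes the place of strong convexity.
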